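\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Pole-placement and Residual Formulas of Low-rank ADI for Discrete-time Non-symmetric Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zulfiqar recently introduced a low-rank alternating direction implicit (ADI) method for discrete-time non-symmetric algebraic Riccati equations (DTNAREs). Its main theorem assumes that the shifts lie outside the unit circle, that the middle factor of the iterate is invertible, and that the inverses in the equation exist at the iterate. It states that the middle factor is a stabilizing solution of a projected DTNARE, that the shifts fix the projected closed-loop poles, and that the residual has an explicit low-rank factorization. This paper gives a short proof of the whole theorem. One $2\times2$ block matrix is inverted from each of its two diagonal corners, and the results are equated. The residual formula, the projected equation, and both pole-placement formulas are read off from this single identity. The residual is never expanded, and no cross terms have to be cancelled.
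\end{abstract}

\end{frontmatter}

\section{Introduction}
Open-loop Nash equilibria of linear-quadratic games are described by non-symmetric algebraic Riccati equations \cite{abou}. In discrete time, such equations can be solved by matrix pencil methods when their order is small \cite{jungers}. For large orders, Zulfiqar \cite{source} proposed a low-rank ADI algorithm, DTNS-RADI. Its pole-placement property and its stopping criterion both rest on \cite[Theorem~2.1]{source}, which is proved there by a long direct computation. The purpose of this paper is to derive that theorem from one block matrix identity.

The equation in question is the DTNARE
\begin{align}
\mathcal R(X):=AX\hat A-EX\hat E-AX\hat B\big(R+CX\hat B\big)^{-1}CX\hat A+B\hat C=0\label{dtnare}
\end{align}
for $X\in\mathbb R^{n\times\hat n}$. The data are $E,A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$, $\hat E,\hat A\in\mathbb R^{\hat n\times\hat n}$, $\hat B\in\mathbb R^{\hat n\times p}$, $\hat C\in\mathbb R^{m\times\hat n}$, and $R\in\mathbb R^{p\times p}$, with $E$, $\hat E$, and $R$ invertible. Whenever $R+CX\hat B$ is invertible, $X$ has two closed-loop matrices,
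\begin{align}
A_{cl}=A-AX\hat B\big(R+CX\hat B\big)^{-1}C,\qquad
\hat A_{cl}=\hat A-\hat B\big(R+CX\hat B\big)^{-1}CX\hat A.\label{closed}
\end{align}
A solution is stabilizing when the spectra of $E^{-1}A_{cl}$ and $\hat A_{cl}\hat E^{-1}$ are contained in the open unit disk.

\section{Main Work}
Factored residuals are a familiar feature of ADI methods for continuous-time Riccati equations, both symmetric \cite{lin,radi,bertram} and non-symmetric \cite{guo}. The link between ADI and interpolation with prescribed poles was established for Lyapunov equations in \cite{wolf} and is developed for Stein equations in \cite{stein}. The closest earlier work is \cite{source}, to which the iteration and the theorem below are due. A revised version \cite{revised} allows cross terms in the equation and states the pole-placement and residual formulas without observability assumptions or test bases. The symmetric discrete-time case is treated in \cite{dradi}.

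The only tool needed here is the classical formula for a partitioned inverse. Equating its two forms is a standard route to the Woodbury identity; see \cite{henderson} for the history. The idea of bordering a Stein equation and comparing Schur complements is also known, from lossless embedding and displacement structure theory \cite{genin,kailath}. The contribution of this paper is the choice of a block matrix for which this comparison gives the residual, the projected DTNARE, and the closed-loop poles together.

\subsection{The Low-rank ADI Solver}
The iteration of \cite{source} produces approximations $\bar X=V\tilde X\hat W^\top$ from two sequences of shifts $\alpha_j$ and $\beta_j$. The step index is suppressed below, and a prime marks a quantity from the preceding step. The matrices $S$ and $T$ stand for $S_v^{(i)}$ and $(S_w^{(i)})^\top$ of \cite{source}. Write $Q=\tilde X^{-1}$.

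A step uses either one or two pairs of shifts. For one real pair, set $s=-\alpha_jI_m$, $t=-\beta_jI_m$, and $l=-I_m$. For two pairs, set $l=\begin{bmatrix}-I_m&0\end{bmatrix}$ and take $s$ (with $\gamma=\alpha$) and $t^\top$ (with $\gamma=\beta$) to be
\[
\begin{bmatrix}-\mathrm{Re}\,\gamma_j&-\mathrm{Im}\,\gamma_j\\ \mathrm{Im}\,\gamma_j&-\mathrm{Re}\,\gamma_j\end{bmatrix}\otimes I_m
\ \text{ if }\gamma_{j+1}=\overline\gamma_j\notin\mathbb R,
\qquad
\begin{bmatrix}-\gamma_j&1\\0&-\gamma_{j+1}\end{bmatrix}\otimes I_m
\ \text{ if }\gamma_j,\gamma_{j+1}\in\mathbb R.
\]
This covers the four cases of \cite{source}. Starting from empty matrices, each step forms
\begin{gather}
V=\begin{bmatrix}V'&v\end{bmatrix},\qquad \hat W=\begin{bmatrix}\hat W'&\hat w\end{bmatrix},\qquad L=\begin{bmatrix}L'&l\end{bmatrix},\nonumber\\
S=\begin{bmatrix}S'&s_{12}\\0&s\end{bmatrix},\qquad
T=\begin{bmatrix}T'&0\\t_{21}&t\end{bmatrix},\qquad
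\tilde X=\begin{bmatrix}\tilde X'&0\\0&\tilde x\end{bmatrix}.\label{blocks}
\end{gather}
Thus, once $k$ pairs have been used, $S$ has eigenvalues $-\alpha_1,\dots,-\alpha_k$ and $T$ has eigenvalues $-\beta_1,\dots,-\beta_k$, each listed $m$ times. Associated with \eqref{blocks} are the matrices
\begin{align*}
C_r&=CV, & \hat B_r&=\hat W^\top\hat B,\\
B_r&=\tilde XT^{-1}L^\top, & \hat C_r&=LS^{-1}\tilde X,\\
A_r&=S-B_rL, & \hat A_r&=T-L^\top\hat C_r,\\
B_\perp&=B-EVB_r, & \hat C_\perp&=\hat C-\hat C_r\hat W^\top\hat E,\\
K_v&=EV\tilde XT^{-1}\hat B_rR^{-1}, & \hat K_w&=R^{-1}C_rS^{-1}\tilde X\hat W^\top\hat E,\\
G&=R+C_r\tilde X\hat B_r, & M&=I_m-\hat C_rQB_r.
\end{align*}
Initially $B_\perp=B$, $\hat C_\perp=\hat C$, $K_v=0$, $\hat K_w=0$, and $M=I_m$. With $c=Cv$, $\hat b=\hat w^\top\hat B$, and $q=\tilde x^{-1}$, the new blocks are required to satisfy
\begin{gather}
(A-K_v'C)v=Evs-B_\perp'l,\qquad
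\hat w^\top(\hat A-\hat B\hat K_w')=t\hat w^\top\hat E-l^\top\hat C_\perp',\label{newvw}\\
T'Q's_{12}=(L')^\top l+\hat B_r'R^{-1}c,\qquad
t_{21}Q'S'=l^\top L'+\hat bR^{-1}C_r',\label{newoff}\\
tqs+t_{21}Q's_{12}=q+l^\top l+\hat bR^{-1}c.\label{newx}
\end{gather}
The accumulated matrices then satisfy
\begin{gather}
AV=EVS-BL,\qquad \hat W^\top\hat A=T\hat W^\top\hat E-L^\top\hat C,\label{sylv}\\
TQS-L^\top L=Q+\hat B_rR^{-1}C_r.\label{stein}
\end{gather}
In \cite{source}, these equations are stated without proof and are part of the setting of the theorem. For completeness, they are checked at the end of the Appendix.

The projected DTNARE is
\begin{align}
A_r\tilde X\hat A_r-\tilde X-A_r\tilde X\hat B_rG^{-1}C_r\tilde X\hat A_r+B_r\hat C_r=0.\label{proj}
\end{align}
Its closed-loop matrices, formed as in \eqref{closed}, are denoted by $A_{r,cl}$ and $\hat A_{r,cl}$.

\begin{theorem}[{\cite[Theorem~2.1]{source}}]\label{main}
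Let the matrices above be generated from $k$ pairs of shifts with $|\alpha_j|>1$ and $|\beta_j|>1$, and let $\tilde X$ and $G$ be invertible. Then:
\begin{enumerate}
\item $\tilde X$ is a stabilizing solution of \eqref{proj}. The eigenvalues of $A_{r,cl}$ are $-1/\beta_1,\dots,-1/\beta_k$ and those of $\hat A_{r,cl}$ are $-1/\alpha_1,\dots,-1/\alpha_k$, each listed $m$ times.
\item $M$ is invertible, and
\[
\mathcal R(\bar X)=B_\perp M^{-1}\hat C_\perp.
\]
Moreover, $B_r=\begin{bmatrix}B_r'\\b\end{bmatrix}$, $\hat C_r=\begin{bmatrix}\hat C_r'&\hat c\end{bmatrix}$, and $M=M'-\hat cqb$, where
\begin{align}
b=\tilde xt^{-1}\big(l^\top-t_{21}Q'B_r'\big),\qquad
\hat c=\big(l-\hat C_r'Q's_{12}\big)s^{-1}\tilde x.\label{bc}
\end{align}
If test bases $W$ and $\hat V$ satisfy $W^\top EV=I$, $W^\top B=B_r$, $\hat W^\top\hat E\hat V=I$, and $\hat C\hat V=\hat C_r$, then $A_r=W^\top AV$, $\hat A_r=\hat W^\top\hat A\hat V$, and the Petrov--Galerkin condition $W^\top\mathcal R(\bar X)\hat V=0$ holds.
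\item The bases also satisfy
\[
AV-EVA_r+B_\perp L=0,\qquad
\hat A^\top\hat W-\hat E^\top\hat W\hat A_r^\top+\hat C_\perp^\top L=0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The observability of $(S,L)$ and $(T^\top,L)$, assumed in \cite{source}, is not needed. The general-form equation of \cite{revised} is reduced there to \eqref{dtnare}, so parts 1 and 2 of \cite[Theorem~3.1]{revised} are covered as well.

\subsection{Comparison with the Original Proof}
The proof in \cite{source} treats the claims one at a time. It first factors $A_r$ and $\hat A_r$ to obtain the similarities \eqref{similar}, and then checks \eqref{proj} by substitution. Next it expands the residual into four terms and shows, in three separate arguments, that three of them vanish. A further calculation multiplies the remaining middle factor by $M$ and reduces the product to the identity.

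All of these calculations are replaced here by a look at the matrix
\begin{align}
H=\begin{bmatrix}Q&T^{-1}L^\top\\LS^{-1}&I_m\end{bmatrix}.\label{H}
\end{align}
Eliminating with its upper left block produces the multipliers $B_r$ and $\hat C_r$ and the Schur complement $M$. Eliminating with its lower right block produces, through \eqref{stein}, the nonlinear part of the Riccati equation. The residual formula expresses the fact that both eliminations lead to the same inverse. In particular, the factors $B_r$, $\hat C_r$, and $M^{-1}$ arise from the elimination and need no separate verification.

This comparison refers to the proof in \cite{source}. The appendices of \cite{revised} and \cite{dradi} could not be consulted for this paper.

\section{Conclusion}
For shifts outside the unit circle and invertible $\tilde X$ and $G$, the pole-placement and residual formulas of DTNS-RADI have been obtained from the two expressions for the inverse of one block matrix. The argument is the same for real and complex shifts. Like the original theorem, it concerns the stability of the projected closed-loop matrices and makes no claim about the convergence of the iteration.

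\section*{Appendix}
\begin{lemma}[partitioned inverse]
Let $P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{bmatrix}$ with $P_{11}$ and $P_{22}$ invertible. If one of the Schur complements
\[
\Delta_1=P_{11}-P_{12}P_{22}^{-1}P_{21},\qquad \Delta_2=P_{22}-P_{21}P_{11}^{-1}P_{12}
\]
is invertible, then so is the other, and
\[
\begin{bmatrix}0&0\\0&P_{22}^{-1}\end{bmatrix}
+\begin{bmatrix}I\\-P_{22}^{-1}P_{21}\end{bmatrix}\Delta_1^{-1}\begin{bmatrix}I&-P_{12}P_{22}^{-1}\end{bmatrix}
=\begin{bmatrix}P_{11}^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-P_{11}^{-1}P_{12}\\I\end{bmatrix}\Delta_2^{-1}\begin{bmatrix}-P_{21}P_{11}^{-1}&I\end{bmatrix}.
\]
\end{lemma}
\begin{proof}
Block elimination gives
\[
\begin{bmatrix}I&0\\-P_{21}P_{11}^{-1}&I\end{bmatrix}P\begin{bmatrix}I&-P_{11}^{-1}P_{12}\\0&I\end{bmatrix}
=\begin{bmatrix}P_{11}&0\\0&\Delta_2\end{bmatrix}.
\]
So $P$ is invertible exactly when $\Delta_2$ is, and $P^{-1}$ is then the right-hand side of the claimed formula. Exchanging the two indices gives the same statement for $\Delta_1$ and the left-hand side.
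\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The shifts are nonzero, so $S$ and $T$ are invertible. Put $Z=\tilde X-\tilde X\hat B_rG^{-1}C_r\tilde X$. Since $G=R+C\bar X\hat B$, the definitions read
\begin{align}
\mathcal R(\bar X)=AVZ\hat W^\top\hat A-EV\tilde X\hat W^\top\hat E+B\hat C,\qquad
A_{r,cl}=A_rZQ,\qquad \hat A_{r,cl}=QZ\hat A_r,\label{viaZ}
\end{align}
and \eqref{proj} reads $A_rZ\hat A_r-\tilde X+B_r\hat C_r=0$.

\medskip\noindent\emph{The identity.}
The upper left block of the lemma for $\begin{bmatrix}Q&\hat B_r\\C_r&-R\end{bmatrix}$, where $\Delta_2=-G$, is the Woodbury formula $(Q+\hat B_rR^{-1}C_r)^{-1}=Z$. Hence \eqref{stein} says that $TQS-L^\top L=Z^{-1}$.

Now apply the lemma to the matrix $H$ in \eqref{H}. Here
\[
P_{11}^{-1}P_{12}=B_r,\qquad P_{21}P_{11}^{-1}=\hat C_r,\qquad \Delta_2=M,\qquad
\Delta_1=T^{-1}(TQS-L^\top L)S^{-1}=(SZT)^{-1}.
\]
Therefore $M$ is invertible, and
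\begin{align}
\begin{bmatrix}S\\-L\end{bmatrix}Z\begin{bmatrix}T&-L^\top\end{bmatrix}
+\begin{bmatrix}-\tilde X&0\\0&I_m\end{bmatrix}
=\begin{bmatrix}-B_r\\I_m\end{bmatrix}M^{-1}\begin{bmatrix}-\hat C_r&I_m\end{bmatrix}.\label{key}
\end{align}

\medskip\noindent\emph{The residual.}
Multiply \eqref{key} by $\begin{bmatrix}EV&B\end{bmatrix}$ on the left and by $\begin{bmatrix}\hat W^\top\hat E\\\hat C\end{bmatrix}$ on the right. By \eqref{sylv} and \eqref{viaZ}, the left-hand side becomes $\mathcal R(\bar X)$. The right-hand side becomes $B_\perp M^{-1}\hat C_\perp$.

\medskip\noindent\emph{The projected equation and its poles.}
The right-hand side of \eqref{key} is annihilated by $\begin{bmatrix}I&B_r\end{bmatrix}$ on the left, and also by $\begin{bmatrix}I\\\hat C_r\end{bmatrix}$ on the right. Applying both to \eqref{key} gives $A_rZ\hat A_r-\tilde X+B_r\hat C_r=0$, which is \eqref{proj}. Applying one at a time and reading the first block gives $A_rZT=\tilde X$ and $SZ\hat A_r=\tilde X$. By \eqref{viaZ},
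\begin{align}
A_{r,cl}=\tilde XT^{-1}\tilde X^{-1},\qquad \hat A_{r,cl}=\tilde X^{-1}S^{-1}\tilde X.\label{similar}
\end{align}
The eigenvalues are thus $-1/\beta_j$ and $-1/\alpha_j$, and they lie in the open unit disk.

\medskip\noindent\emph{The remaining assertions.}
Block substitution in the triangular systems $TQB_r=L^\top$ and $\hat C_rQS=L$ gives the partitions of $B_r$ and $\hat C_r$, with the blocks \eqref{bc}. Since $Q$ is block diagonal, $M=M'-\hat cqb$. Inserting $S=A_r+B_rL$ and $T=\hat A_r+L^\top\hat C_r$ in \eqref{sylv} gives
\[
AV=EVA_r-B_\perp L,\qquad \hat W^\top\hat A=\hat A_r\hat W^\top\hat E-L^\top\hat C_\perp,
\]
which is statement 3. Finally, the test bases satisfy $W^\top B_\perp=0$ and $\hat C_\perp\hat V=0$. The last display then yields $W^\top AV=A_r$ and $\hat W^\top\hat A\hat V=\hat A_r$, and the residual formula yields $W^\top\mathcal R(\bar X)\hat V=0$.
\end{proof}

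\begin{proof}[Verification of \eqref{sylv} and \eqref{stein}]
The equations are empty at the start, so suppose that they hold for the primed matrices. By \eqref{blocks}, the four blocks of \eqref{stein} are the primed equation, the two equations \eqref{newoff}, and \eqref{newx}. Next, \eqref{newoff} gives
\[
EV's_{12}=(B-B_\perp')l+K_v'Cv,\qquad
t_{21}(\hat W')^\top\hat E=l^\top(\hat C-\hat C_\perp')+\hat w^\top\hat B\hat K_w'.
\]
With these relations, \eqref{newvw} becomes
\[
Av=EV's_{12}+Evs-Bl,\qquad
\hat w^\top\hat A=t_{21}(\hat W')^\top\hat E+t\hat w^\top\hat E-l^\top\hat C.
\]
These are the new block column and the new block row of \eqref{sylv}. The other blocks are the primed equations.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abou} H.~Abou-Kandil, G.~Freiling, V.~Ionescu, G.~Jank, Matrix Riccati Equations in Control and Systems Theory, Birkh\"auser, Basel, 2003.

\bibitem{jungers} M.~Jungers, C.~Oar\u{a}, H.~Abou-Kandil, R.~\c{S}tefan, General matrix pencil techniques for solving discrete-time nonsymmetric algebraic Riccati equations, SIAM J. Matrix Anal. Appl. 31 (2010) 1257--1278.

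\bibitem{source} U.~Zulfiqar, A low-rank ADI algorithm for the numerical solution of large discrete-time non-symmetric algebraic Riccati equations, arXiv:2609.21282, version of September 2026 bearing this title.

\bibitem{lin} Y.~Lin, V.~Simoncini, A new subspace iteration method for the algebraic Riccati equation, Numer. Linear Algebra Appl. 22 (2015) 26--47.

\bibitem{radi} P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, J.~Saak, RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations, Numer. Math. 138 (2018) 301--330.

\bibitem{bertram} C.~Bertram, H.~Fa{\ss}bender, On a family of low-rank algorithms for large-scale algebraic Riccati equations, Linear Algebra Appl. 687 (2024) 38--67.

\bibitem{guo} Z.-C.~Guo, X.~Liang, Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations, arXiv:2509.25942 (2025).

\bibitem{wolf} T.~Wolf, H.~K.~F.~Panzer, The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction, Internat. J. Control 89 (2016) 481--493.

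\bibitem{stein} U.~Zulfiqar, A new generalized low-rank Cholesky factor ADI algorithm for large-scale Stein equations, arXiv:2608.22406 (2026).

\bibitem{revised} U.~Zulfiqar, ND-RADI: A low-rank ADI algorithm for large-scale general-form nonsymmetric discrete-time algebraic Riccati equations, arXiv:2609.21282, revised version (2026).

\bibitem{dradi} U.~Zulfiqar, D-RADI: A low-rank ADI algorithm for general-form large-scale discrete-time algebraic Riccati equations, arXiv:2608.29131 (2026).

\bibitem{henderson} H.~V.~Henderson, S.~R.~Searle, On deriving the inverse of a sum of matrices, SIAM Rev. 23 (1981) 53--60.

\bibitem{genin} Y.~Genin, P.~Van Dooren, T.~Kailath, J.-M.~Delosme, M.~Morf, On $\Sigma$-lossless transfer functions and related questions, Linear Algebra Appl. 50 (1983) 251--275.

\bibitem{kailath} T.~Kailath, A.~H.~Sayed, Displacement structure: theory and applications, SIAM Rev. 37 (1995) 297--386.
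\end{thebibliography}

\end{document}
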